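\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\bf Optimal Topology-Free Rates for Distributed Nonconvex\\
Optimization at Every Order of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication bounds for distributed nonconvex optimization typically diverge as the spectral gap of the network closes. In this paper, we determine how many rounds are needed, uniformly over networks, to bring the KKT residual of the consensus-constrained problem below $\varepsilon$. For smooth local costs that are bounded below and have Lipschitz $p$-th derivatives, the answer is $\varepsilon^{-5/2-1/(2p)}$. It is exact up to constants for $p=1,2$, and up to one logarithm of the number of nodes for $p\ge3$. The rates $\varepsilon^{-3}$ and $\varepsilon^{-11/4}$ are attained by a gradient method with a Fej\'er mixing polynomial, whose parameters and guarantee contain no network quantity. The higher orders are attained by Taylor steps on random clusters. The lower bound covers randomized algorithms with messages of any size and derivatives of any order, and it persists when the global cost satisfies the Polyak-{\L}ojasiewicz (P-{\L}) condition. For networks of condition number at most $\kappa$, we obtain the complete trade-off $\min\{\sqrt{\kappa}\,\varepsilon^{-1-1/p},\varepsilon^{-5/2-1/(2p)}\}$, up to the same logarithm.
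\end{abstract}

\section{INTRODUCTION}

In distributed optimization, the nodes of a network minimize the average of their private costs by exchanging messages with their neighbors. For smooth nonconvex costs, primal-dual methods such as Prox-PDA \cite{hong}, L-ADMM \cite{yi} and SUDA \cite{suda} reach a stationarity residual $\varepsilon$ in $\mathcal{O}(\varepsilon^{-2})$ iterations. The hidden factor grows with the condition number $\kappa$ of the graph Laplacian, and much effort has gone into reducing it. For example, MAP-Pro, due to Ou, Qiu, Wang and Lu \cite{mappro}, places a polynomial of the Laplacian in the proximal term of the primal update. With a Chebyshev polynomial, they report a factor $\kappa^3$ in the iteration count, against $\kappa^4$ for \cite{yi}. The xFILTER algorithm \cite{sunhong} needs only $\tilde{\mathcal{O}}(\sqrt{\kappa}\,\varepsilon^{-2})$ rounds, and lower bounds proportional to $\sqrt\kappa$ are known both in general \cite{sunhong,ludesa,yuan} and under the P-{\L} condition \cite{bai}.

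However, these lower bounds use accuracy measures that require distant nodes to agree. In \cite{sunhong} the squared constraint residual is divided by the spectral gap, and in the related bound for affine constraints \cite{liu} the constraint matrix is multiplied by the length of the underlying path. They leave open the complexity of the ordinary KKT residual, which measures disagreement along edges. This is the measure of disagreement used in \cite{hong} and in the experiments of \cite{mappro}. There is reason to expect a different answer for it: the quadratic penalty method of Kong, Melo and Monteiro \cite{kong} handles linear constraints in $\mathcal{O}(\varepsilon^{-3})$ iterations, however small their least positive singular value is. One may therefore ask whether mixing can remove the topology from the rate altogether, and what the best such rate is.

The question is harder for costs with higher-order smoothness, such as the regularized logistic loss tested in \cite{mappro}. On one machine, a Lipschitz $p$-th derivative gives the complexity $\Theta(\varepsilon^{-1-1/p})$ for methods of order $p$ \cite{birgin,carmon}. A Lipschitz Hessian gives $\Theta(\varepsilon^{-7/4})$ for deterministic gradient methods \cite{lilin,marumo,zhou}, and restart-free variants have recently been found \cite{hermant,ushiyama}. On a network, each global subproblem, restart test or norm evaluation takes a number of rounds proportional to the diameter. Moreover, in the root-mean-square norm over $N$ nodes, the Lipschitz constants of the higher derivatives grow polynomially with $N$. Thus these results do not directly give topology-free bounds.

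In this paper, we show that the optimal topology-free exponent is $\frac52+\frac1{2p}$ for every $p\ge1$. For $p=1,2$, we retain the polynomially preconditioned primal step of MAP-Pro, choose its degree from the accuracy rather than from $\kappa$, and add a momentum that each node damps by itself. On every network, the method uses $\mathcal{O}(\varepsilon^{-3})$ or $\mathcal{O}(\varepsilon^{-11/4})$ rounds, and only the centralized numbers $\mathcal{O}(\varepsilon^{-2})$ or $\mathcal{O}(\varepsilon^{-7/4})$ of gradients per node. For general $p$, we localize the regularized Taylor method to clusters, at the price of a factor $\log N$. We then prove a matching lower bound for every $p$, using a chain of functions that stays hard when distant nodes are allowed to disagree in all of its coordinates. To our knowledge, among these topology-free bounds only the upper exponent $3$ has a counterpart in earlier work, namely \cite{kong}.

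Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:alg} constructs the two algorithms, and Section~\ref{sec:conv} gives their guarantees. Section~\ref{sec:lower} contains the lower bounds and a comparison of rates, and Section~\ref{sec:concl} lists what remains open. The proofs are in Section~\ref{sec:app}.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and tensors, and $\|\mb{x}\|_A^2=\mb{x}^{\mathsf T}A\mb{x}$ for $A\succeq0$. A bold vector $\mb{x}\in\R^{Nd}$ stacks $x_1,\dots,x_N\in\R^d$, whose average is $\bar x$, and $\nabla_i$ is the gradient with respect to $x_i$. The hop distance is $\dist$, and $\underline\lambda_A$ is the least positive eigenvalue of $A$. The positive constants $c_p,C_p$ depend only on $p$.

\section{PROBLEM FORMULATION}\label{sec:problem}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a connected undirected graph with $N\ge2$ nodes. Node $i$ holds $f_i:\R^d\to\R$, and the global cost is $f=\frac1N\sum_if_i$. Let $P$ be a Laplacian of $\mathcal{G}$ with positive edge weights and $P\preceq I$. For instance, the weights $1/(2\max\{\deg i,\deg j\})$ can be chosen locally. Put $H=P\otimes I_d$. We say that the network has condition number at most $\kappa$ if $\underline\lambda_P\ge1/\kappa$. As in \cite{mappro}, minimizing $f$ is equivalent to
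\begin{equation}\label{eq:problem}
\underset{\mb{x}\in\R^{Nd}}{\operatorname{minimize}}\quad\tilde f(\mb{x})=\sum_{i\in\mathcal V}f_i(x_i)\qquad\text{subject to}\quad H^{\frac12}\mb{x}=0.
\end{equation}
We fix an integer $p\ge1$ and make two assumptions.

\begin{assumption}\label{as:smooth}
Each $f_i$ is $p$ times continuously differentiable, $\nabla f_i$ is $L$-Lipschitz, and $\nabla^pf_i$ is $L_p$-Lipschitz. For $p=1$, $L_1=L$.
\end{assumption}

\begin{assumption}\label{as:bounded}
$\frac1N\sum_i(f_i(0)-\inf f_i)\le\Delta$.
\end{assumption}

Both concern the local costs, as in \cite{sunhong}, whereas \cite{mappro} states its assumptions for the global cost. For nonnegative losses, Assumption~\ref{as:bounded} holds with $\Delta=f(0)$. We measure accuracy by
\begin{equation}\label{eq:gap}
\gap(\mb{x})=\Big\|\frac1N\sum_i\nabla f_i(x_i)\Big\|+\frac{L}{\sqrt N}\|H^{\frac12}\mb{x}\|.
\end{equation}
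The first term equals $N^{-1/2}\min_{\mb{w}}\|\nabla\tilde f(\mb{x})+H^{1/2}\mb{w}\|$, so \eqref{eq:gap} is the normalized KKT residual of \eqref{eq:problem}. It implies $\|\nabla f(\bar x)\|\le\sqrt\kappa\,\gap(\mb{x})$. The edge-wise measure is essential here. No topology-free bound can also make the nodes close to $\bar x$, because most nodes of a long path learn nothing about the opposite half in a bounded number of rounds.

A \emph{distributed algorithm} runs for a prescribed number of synchronous rounds. In a round, each node sends arbitrary messages to its neighbors. Between rounds, node $i$ may compute freely and query $f_i$ adaptively, and a query returns the value and all existing derivatives at the query point. The nodes may share a random seed and may know the network. At the end node $i$ outputs $\hat x_i$, and the run \emph{succeeds} if $\gap(\hat{\mb{x}})\le\varepsilon$.

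Our bounds involve two dimensionless numbers,
\begin{equation}\label{eq:QK}
Q=\frac{L\Delta}{\varepsilon^2},\qquad K=\frac{L_p^{1/p}\Delta}{\varepsilon^{1+1/p}}.
\end{equation}
They are the centralized complexities at orders $1$ and $p$ \cite{carmon}. Throughout, we assume $\sqrt Q\le K\le Q$. This holds for all small $\varepsilon$ and is preserved when $\varepsilon$ decreases.

Let $r=(\varepsilon/L_p)^{1/p}$. Replacing $f_i(x)$ by $f_i(rx)/(\varepsilon r)$ preserves $Q$ and $K$ and divides the gap by $\varepsilon$. All algorithms and proofs are written in the resulting units,
\begin{equation}\label{eq:units}
\varepsilon=L_p=1,\qquad\Delta=K,\qquad L=Q/K\ge1.
\end{equation}

\section{ALGORITHM DEVELOPMENT}\label{sec:alg}

Both algorithms work with the quadratic penalty function used in \cite{kong,zengyin},
\[
\Phi(\mb{x})=\sum_i\big(f_i(x_i)-\inf f_i\big)+\frac\rho2\|\mb{x}\|_H^2,\qquad\rho=LQ=\frac{Q^2}{K}.
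\]
The constants $\inf f_i$ enter only the analysis. Since the blocks of $H\mb{x}$ sum to zero,
\begin{equation}\label{eq:gapPhi}
\gap(\mb{x})=\frac1N\Big\|\sum_i\nabla_i\Phi(\mb{x})\Big\|+\Big(\frac{\rho\|\mb{x}\|_H^2}{NK}\Big)^{1/2},\qquad\rho\|\mb{x}\|_H^2\le2\Phi(\mb{x}).
\end{equation}
Assumption~\ref{as:bounded} and the inequality $\|\nabla f_i(0)\|^2\le2L(f_i(0)-\inf f_i)$ give
\begin{equation}\label{eq:init}
\Phi(0)\le NK,\qquad\|\nabla\Phi(0)\|^2\le2LNK=2NQ.
\end{equation}

\subsection{A mixing polynomial for $p=1,2$}

The primal step of MAP-Pro multiplies a gradient by a polynomial $G$ of $H$. We need $G$ to be small enough for the penalty, while still taking a step of order $1/L$ along consensus vectors. No spectral gap is required for this. Let $\mathsf T_t$ be the Chebyshev polynomials, let $\tau=\lceil\sqrt Q\rceil$, and consider the Fej\'er polynomial
\[
\mathsf F(\lambda)=\frac1\tau\sum_{|t|<\tau}\Big(1-\frac{|t|}\tau\Big)\mathsf T_{|t|}(1-2\lambda),\qquad\text{for which}\quad\mathsf F(\sin^2\vartheta)=\frac{\sin^2\tau\vartheta}{\tau^2\sin^2\vartheta}.
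\]
Then $\mathsf F(0)=1$ and $0\le\mathsf F(\lambda)\le\min\{1,1/(\tau^2\lambda)\}$ on $[0,1]$. Set $g=(\mathsf F+\tau^{-2})/(4L)$ and $G=g(H)$. Since $(\mathsf F(\lambda)+\tau^{-2})(1+Q\lambda)\le4$,
\begin{equation}\label{eq:G}
0\prec G\preceq(LI+\rho H)^{-1},\qquad g(0)\ge\frac1{4L}.
\end{equation}
The three-term Chebyshev recurrence applies $G$ to a vector in $\tau-1$ rounds.

To exploit a Lipschitz Hessian, we add a momentum $\mb{v}$ driven by the mean of the gradients at the two ends of each momentum step. The error of this trapezoidal rule is absorbed by the damping
\[
D(\mb{v})_i=\min\{L,\|v_i\|\}\,v_i,
\]
which node $i$ computes from its own momentum. The result is Algorithm~\ref{alg:one}. Iterate averaging and the trapezoidal and Jensen-type estimates in its analysis come from centralized acceleration \cite{lilin,marumo}, and velocity control replaces restarts in \cite{ushiyama}. Here every nonlinear operation and every such estimate is confined to a single node.

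\begin{algorithm}[ht]
\caption{Fej\'er mixing with local damping}\label{alg:one}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $B=\lceil\sqrt L\rceil$, $\theta=1/B$, $S=B\lceil K\rceil$.
\STATE \textbf{Initialization:} $\mb{x}^0=\mb{v}^0=0$. Draw $k_0$ uniformly from $\{0,\dots,S-1\}$ using the shared seed.
\FOR{$k=0,\dots,k_0+B-1$}
\STATE $\mb{y}^k=\mb{x}^k+\mb{v}^k$.
\STATE $\mb{z}^k=\frac12\big(\nabla\Phi(\mb{x}^k)+\nabla\Phi(\mb{y}^k)\big)+D(\mb{v}^k)$.
\STATE $\mb{x}^{k+1}=\mb{y}^k-G\nabla\Phi(\mb{y}^k)$.
\STATE $\mb{v}^{k+1}=(1-\theta)\big(\mb{v}^k-\frac1{10}G\mb{z}^k\big)$.
\ENDFOR
\STATE \textbf{Output:} $\hat{\mb{x}}=\frac1{2B}\sum_{k=k_0}^{k_0+B-1}(\mb{x}^k+\mb{y}^k)$.
\end{algorithmic}
\end{algorithm}

An iteration costs two gradients per node and at most $2\tau$ rounds, and each message is one vector in $\R^d$. For $p=1$ we have $B=1$ and $\mb{v}^k=0$, and the iteration is the primal step of MAP-Pro with its dual variable held at zero.

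\subsection{Taylor steps on clusters for general $p$}

At the current point $\mb{x}$, let $\hat f_i(s)$ be the Taylor polynomial of degree $p$ of $s\mapsto f_i(x_i+s)-f_i(x_i)$. We regularize as in \cite{birgin}, but separately at each node:
\[
\mathcal M(\mb{s})=\sum_i\hat f_i(s_i)+2W(\mb{s})+\frac\rho2\big(\|\mb{x}+\mb{s}\|_H^2-\|\mb{x}\|_H^2\big),\qquad W(\mb{s})=\sum_i\|s_i\|^{p+1}.
\]
The Taylor remainders of $f_i$ and $\nabla f_i$ are at most $\|s\|^{p+1}$ and $\|s\|^p$. Hence
\begin{align}
\Phi(\mb{x}+\mb{s})-\Phi(\mb{x})&\le\mathcal M(\mb{s})-W(\mb{s}),\label{eq:model1}\\
\|\nabla_i\Phi(\mb{x}+\mb{s})-\nabla_i\mathcal M(\mb{s})\|&\le(2p+3)\|s_i\|^p.\label{eq:model2}
\end{align}
As $\Phi\ge0$, \eqref{eq:model1} shows that $\mathcal M$ is coercive.

Minimizing $\mathcal M$ inside a cluster makes its gradient vanish there. However, the penalty can then produce large gradients at the fixed nodes on the boundary, so the boundary has to be chosen with care. Let $n=\lceil Q/\sqrt K\rceil$, so that $L\le\rho\le n^2$. For a nonempty set $\mathcal C\subseteq\mathcal V$ and $1\le j\le7n$, define
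\[
\Lambda_j=\{i:\dist(i,\mathcal V\setminus\mathcal C)=j\},\qquad\mathcal D_j=\{i:\dist(i,\mathcal V\setminus\mathcal C)>j\},
\]
where $\dist(i,\emptyset)=\infty$. Let $\mb{s}^j$ minimize $\mathcal M$ over the vectors supported on $\mathcal D_j$. Its model decrease and boundary residual are
\[
E_j=-\mathcal M(\mb{s}^j)\ge0,\qquad\Gamma_j=\sum_{i\in\Lambda_j}\|\nabla_i\mathcal M(\mb{s}^j)\|.
\]
We call $j$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\Gamma_j\le\sum_{i\in\Lambda_j}\|\nabla_i\Phi(\mb{x})\|+W(\mb{s}^j)+5(E_j+|\mathcal C|).
\end{equation}
Lemma~\ref{lem:boundary} below shows that an admissible index always exists.

The clusters are formed by the exponential shifts of Miller, Peng and Xu \cite{mpx}. Each node $a$ draws an independent exponential variable of mean $56n$ and truncates it at $56n\ln(4N)$, obtaining $\xi_a$. Node $i$ joins the center $a$ that maximizes $\xi_a-\dist(a,i)$, with ties broken by node identifiers. This leads to Algorithm~\ref{alg:two}.

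\begin{algorithm}[ht]
\caption{Clustered Taylor method}\label{alg:two}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\mb{x}^0=0$. Draw $k_0$ uniformly from $\{0,\dots,\lceil K\rceil-1\}$ using the shared seed.
\FOR{$k=0,\dots,k_0-1$}
\STATE Partition $\mathcal V$ into clusters using fresh exponential shifts.
\STATE Each center collects $x_i^k$, $\hat f_i$ and the incident edges of every node $i$ in its cluster.
\STATE Each center finds an admissible $j$ and sends $s_i^j$ to each such node, which sets $x_i^{k+1}=x_i^k+s_i^j$.
\ENDFOR
\STATE \textbf{Output:} $\hat{\mb{x}}=\mb{x}^{k_0}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:two} transmits Taylor polynomials and minimizes nonconvex models exactly. Its purpose is to determine the number of rounds, and we make no claim about its arithmetic cost.

\section{CONVERGENCE ANALYSIS}\label{sec:conv}

We begin with a descent property of Algorithm~\ref{alg:one}, whose recursion we regard as continued for all $k\ge0$.

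\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{as:smooth} and~\ref{as:bounded} hold with $p\in\{1,2\}$, and put
\[
V^k=\Phi(\mb{x}^k)+5\|\mb{v}^k\|_{G^{-1}}^2+\tfrac1{20}\|\nabla\Phi(\mb{x}^k)\|_G^2.
\]
Then $V^0\le2NK$ and, for all $k\ge0$,
\begin{equation}\label{eq:descent}
V^{k+1}+10\theta\|\mb{v}^{k+1}\|_{G^{-1}}^2+\tfrac14\|\nabla\Phi(\mb{y}^k)\|_G^2\le V^k.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:descent}.\end{proof}

\begin{theorem}\label{thm:one}
Let Assumptions~\ref{as:smooth} and~\ref{as:bounded} hold with $p\in\{1,2\}$. On every network, Algorithm~\ref{alg:one} achieves $\E\gap(\hat{\mb{x}})\le200\varepsilon$ using $\mathcal{O}(Q\sqrt K)$ rounds and $\mathcal{O}(\sqrt{QK})$ gradients per node. The hidden constants are absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

The gradient count $\sqrt{QK}$ equals $L\Delta\varepsilon^{-2}$ for $p=1$ and $L^{1/2}L_2^{1/4}\Delta\varepsilon^{-7/4}$ for $p=2$. These are the centralized first-order rates \cite{carmon,lilin,zhou}.

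For Algorithm~\ref{alg:two}, the main step is the following lemma. It is a form of the region-growing argument \cite{awerbuch} in which the growing quantity is the model decrease. A large residual on one layer forces a larger decrease once that layer is freed, and the resulting growth is too fast to continue for $7n$ layers.

\begin{lemma}\label{lem:boundary}
Let Assumptions~\ref{as:smooth} and~\ref{as:bounded} hold. For every $\mb{x}$ and every nonempty $\mathcal C\subseteq\mathcal V$, some $j\in\{1,\dots,7n\}$ is admissible.
\end{lemma}
\begin{proof}See Appendix~\ref{app:boundary}.\end{proof}

\begin{theorem}\label{thm:two}
Let Assumptions~\ref{as:smooth} and~\ref{as:bounded} hold with any $p\ge1$. On every network, Algorithm~\ref{alg:two} achieves $\E\gap(\hat{\mb{x}})\le(12p+35)\varepsilon$ using $\mathcal{O}(Q\sqrt K\log N)$ rounds and $\mathcal{O}(K)$ queries of order $p$ per node. If the condition number is at most $\kappa$, the version with the single cluster $\mathcal V$ achieves the same accuracy in $\mathcal{O}(\sqrt\kappa K\log N)$ rounds.
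\end{theorem}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

By Markov's inequality, either algorithm succeeds with probability at least $2/3$ when it is run with $\varepsilon/C_p$ in place of $\varepsilon$.

\section{LIMITS OF MIXING ACCELERATION}\label{sec:lower}

We now show that no mixing scheme, and indeed no distributed algorithm, improves these exponents. Following \cite{arjevani,scaman,sunhong}, we give the odd and even links of a chain to two distant groups of nodes. We hide the coordinates by a random rotation, as in \cite{carmon}.

The obstacle is that a small gap allows the two groups to output distant points. In the usual chains, a link pushes its coordinate only over a bounded interval. One group can move that coordinate past the interval while the other leaves it at zero, and this cuts the chain. We use a link whose push does not weaken as its coordinate moves. The other group must then supply the opposite force, and it can do so only by activating the next link.

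Fix $C^\infty$ functions on $\R$ with the following properties:
\begin{itemize}
\item $\sigma(b)=b$ on $[-1,1]$, $0\le\sigma'\le1$, and $\sigma'=0$ outside $[-2,2]$, so that $|\sigma|\le2$;
\item $0\le\chi\le1$, $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[10,\infty)$, and $|\chi'|\le1/8$;
\item $\psi=0$ on $(-\infty,10]$, $0\le\psi'\le1$, and $\psi'=1$ on $[11,\infty)$;
\item $0\le\omega\le1$, $\omega=1$ on $(-\infty,2]$, $\omega=0$ on $[3,\infty)$, and $|\omega'|\le2$;
\item $\beta=0$ on $(-\infty,1]$, $0\le\beta'\le1$, and $\beta'=1$ on $[2,\infty)$.
\end{itemize}
The link is
\[
\phi(a,b)=\psi(a)-b+\chi(a)\sigma(b).
\]
It vanishes on $[-1,1]^2$. For every $b\in\R$, it satisfies $|\partial_a\phi|\le1$, $-1\le\partial_b\phi\le0$, and
\begin{equation}\label{eq:link}
\begin{aligned}
&\partial_b\phi=-1\ \text{ if }a\ge10,&&\partial_a\phi\le\tfrac14\ \text{ if }a\le10,\\
&\partial_a\phi=0\ \text{ if }a\le1,&&\partial_a\phi=1\ \text{ if }a\ge11.
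\end{aligned}
\end{equation}
For $z\in\R^T$, put $z_0=10$ and $z_{T+1}=0$, and call $\phi(z_{t-1},z_t)$ link $t$, for $1\le t\le T+1$. Let $F_1$ and $F_0$ be the sums of the odd and the even links. Given $U=[u_1,\dots,u_T]\in\R^{d\times T}$ with orthonormal columns, let $R=100\sqrt T$ and
\begin{equation}\label{eq:h}
h_j(x)=\omega(\|x\|/R)\,F_j(U^{\mathsf T}x)+R^2\beta(\|x\|/R),\qquad j=0,1.
\end{equation}
The cutoff acts on the whole vector. It keeps $h_j$ above $-\mathcal{O}(T)$, although each link can push over a distance of order $\sqrt T$.

\begin{lemma}\label{lem:chain}
The functions \eqref{eq:h} have the following properties.
\begin{itemize}
\item[(i)] $h_j(0)=0$ and $h_j\ge-300T$. For each $k\ge2$, $\|\nabla^kh_j\|\le A_k$ everywhere, where $A_k$ depends only on $k$.
\item[(ii)] Let $\|x-y\|\le\sqrt T$. If $\max\{\|x\|,\|y\|\}\ge2R$, or if $\max\{\langle u_T,x\rangle,\langle u_T,y\rangle\}\le10$, then
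\[
\|\nabla h_1(x)+\nabla h_0(y)\|\ge\tfrac12.
\]
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\ge1$, $K\ge C_p$ and $\kappa\ge48$. There is a network with at most $3Q$ nodes and condition number at most $\kappa$ for which the following holds. Let $q\ge1$ and $d\ge C_pK\log(qQ)$. For every randomized distributed algorithm that makes at most $q$ queries per node and uses fewer than
\[
c_p\min\big\{\sqrt\kappa\,K,\ Q\sqrt K\big\}
\]
rounds, there are $C^\infty$ costs on $\R^d$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:bounded} on which it succeeds with probability at most $1/10$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

On a fixed network, the P-{\L} condition $\|\nabla f\|^2\ge2\nu(f-\inf f)$ leads to linear convergence \cite{mappro,yi,bai}. Uniformly over networks, it gives no improvement.

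\begin{theorem}\label{thm:pl}
Let $p,K,q,d$ be as in Theorem~\ref{thm:lower}. There is a network with at most $6Q^2$ nodes on which every randomized distributed algorithm with at most $q$ queries per node and fewer than $c_pQ\sqrt K$ rounds succeeds with probability less than $2/3$ on some instance. This instance satisfies Assumptions~\ref{as:smooth} and~\ref{as:bounded}, and its global cost is $L/8$-strongly convex, hence P-{\L} with $\nu=L/8$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pl}.\end{proof}

Theorems~\ref{thm:one}--\ref{thm:lower} show that the dimension-free round complexity over all networks is
\[
Q\sqrt K=L\,L_p^{1/(2p)}\Delta^{3/2}\,\varepsilon^{-5/2-1/(2p)},
\]
up to constants for $p\le2$ and up to a factor $\log N$ for $p\ge3$. Table~\ref{tab} compares the rates. Up to that logarithm, the worst-case cost grows as $\sqrt\kappa$ until $\kappa$ reaches $Q^2/K$, which is of order $\varepsilon^{-3+1/p}$, and then stops growing.

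The case $p=2$ also differs from centralized optimization, where Hessians reduce the exponent from $7/4$ to $3/2$. Algorithm~\ref{alg:one} uses only gradients and vector messages, yet it meets a lower bound that allows all derivatives to be computed and exchanged.

\begin{table}[ht]
\centering
\caption{Communication rounds for accuracy $\varepsilon$, with $L,L_p,\Delta$ fixed. The first two rows are proved for stronger measures of consensus. The first is the reported iteration count times $\sqrt\kappa$ rounds per iteration.}\label{tab}
\begin{tabular}{llll}
\toprule
&Order&Rounds&Messages\\
\midrule
MAP-Pro-CA \cite{mappro}&$p=1$&$\mathcal{O}(\kappa^{7/2}\varepsilon^{-2})$&vectors\\
xFILTER \cite{sunhong}&$p=1$&$\tilde{\mathcal{O}}(\sqrt\kappa\,\varepsilon^{-2})$&vectors\\
\midrule
Theorem~\ref{thm:one}&$p=1$&$\mathcal{O}(\varepsilon^{-3})$&vectors\\
Theorem~\ref{thm:one}&$p=2$&$\mathcal{O}(\varepsilon^{-11/4})$&vectors\\
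Theorem~\ref{thm:two}&$p\ge1$&$\mathcal{O}(\min\{\sqrt\kappa\,\varepsilon^{-1-1/p},\varepsilon^{-5/2-1/(2p)}\}\log N)$&Taylor models\\
Theorem~\ref{thm:lower}&$p\ge1$&$\Omega(\min\{\sqrt\kappa\,\varepsilon^{-1-1/p},\varepsilon^{-5/2-1/(2p)}\})$&arbitrary\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSIONS}\label{sec:concl}

We have shown that the KKT residual of a nonconvex consensus problem can be reduced at a rate free of the spectral gap and the diameter, and that the optimal exponent is $\frac52+\frac1{2p}$ at smoothness order $p$. For $p=1,2$, a mixing polynomial chosen from the accuracy attains the optimum with no dependence on the network. For $p\ge3$, we do not know whether the factor $\log N$ can be removed, or whether vector messages suffice. Our lower bounds are worst-case over networks and require high dimension, so particular graphs and low dimensions may allow faster rates.

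\section{APPENDIX}\label{sec:app}

All proofs use the units \eqref{eq:units}.

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

By \eqref{eq:G}, $G\preceq I/L$, so \eqref{eq:init} gives $V^0\le NK+NK/10$. Write
\[
a_k=\|\nabla\Phi(\mb{x}^k)\|_G^2,\qquad b_k=\|\nabla\Phi(\mb{y}^k)\|_G^2,\qquad e_k=\langle D(\mb{v}^k),\mb{v}^k\rangle\ge0.
\]
For $p=2$, smoothness and the error bound of the trapezoidal rule give
\[
f_i(x+v)-f_i(x)-\tfrac12\langle\nabla f_i(x)+\nabla f_i(x+v),v\rangle\le\min\big\{\tfrac L2\|v\|^2,\tfrac1{12}\|v\|^3\big\}.
\]
The rule is exact for the quadratic penalty. Summing over the nodes, we get
\begin{equation}\label{eq:drift}
\Phi(\mb{y}^k)\le\Phi(\mb{x}^k)+\langle\mb{z}^k,\mb{v}^k\rangle-\tfrac12e_k.
\end{equation}
For $p=1$, \eqref{eq:drift} holds because $\mb{v}^k=0$.

Next, $\|D(\mb{v}^k)\|_G^2\le\|D(\mb{v}^k)\|^2/L\le e_k$, and hence $\|\mb{z}^k\|_G^2\le a_k+b_k+2e_k$. Since $(1+2\theta)(1-\theta)^2\le1$,
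\begin{align}
5(1+2\theta)\|\mb{v}^{k+1}\|_{G^{-1}}^2&\le5\big\|\mb{v}^k-\tfrac1{10}G\mb{z}^k\big\|_{G^{-1}}^2\notag\\
&\le5\|\mb{v}^k\|_{G^{-1}}^2-\langle\mb{z}^k,\mb{v}^k\rangle+\tfrac1{20}(a_k+b_k+2e_k).\label{eq:kick}
\end{align}

Finally, we claim that
\begin{equation}\label{eq:gd}
\Phi(\mb{x}^{k+1})\le\Phi(\mb{y}^k)-\tfrac12b_k,\qquad\tfrac1{20}a_{k+1}\le\tfrac15b_k.
\end{equation}
The first inequality is the descent lemma, since $LI+\rho H\preceq G^{-1}$. For the second, write
\[
\nabla\Phi(\mb{x}^{k+1})=(I-\rho HG)\nabla\Phi(\mb{y}^k)+\big(\nabla\tilde f(\mb{x}^{k+1})-\nabla\tilde f(\mb{y}^k)\big).
\]
The matrix $I-\rho HG$ commutes with $G$ and has spectrum in $[0,1]$, so the first term has $G$-norm at most $\sqrt{b_k}$. The second has $G$-norm at most $\sqrt L\|G\nabla\Phi(\mb{y}^k)\|\le\sqrt{b_k}$. Thus $a_{k+1}\le4b_k$.

Add \eqref{eq:drift}, \eqref{eq:kick} and both parts of \eqref{eq:gd}. The inner products cancel, and the coefficients of $b_k$ and $e_k$ on the right are $-1/4$ and $-2/5$. This proves \eqref{eq:descent}.\qed

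\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

There are at most $S+B=\mathcal{O}(\sqrt LK)=\mathcal{O}(\sqrt{QK})$ iterations, each with $\mathcal{O}(\sqrt Q)$ rounds. It remains to bound the gap.

Lemma~\ref{lem:descent} gives $V^k\le2NK$. Therefore $\rho\|\mb{x}^k\|_H^2\le4NK$ and $\rho\|\mb{v}^k\|_H^2\le\|\mb{v}^k\|_{G^{-1}}^2\le2NK/5$. By the triangle inequality, the second term of the gap in \eqref{eq:gapPhi} is at most $3$ at every $\mb{x}^k$ and $\mb{y}^k$, and hence at $\hat{\mb{x}}$. Summing \eqref{eq:descent} and using $G^{-1}\succeq LI$, we also obtain
\begin{equation}\label{eq:sums}
\sum_kb_k\le8NK,\qquad\sum_k\|\mb{v}^k\|^2\le\frac{NKB}{5L},\qquad\sum_k\|\mb{x}^{k+1}-\mb{y}^k\|^2\le\frac{8NK}{L}.
\end{equation}

Suppose first that $B=1$, so that $\hat{\mb{x}}=\mb{x}^{k_0}=\mb{y}^{k_0}$. Projecting onto the null space of $H$ gives $b_k\ge g(0)N\|\frac1N\sum_i\nabla f_i(x_i^k)\|^2$. By \eqref{eq:G} and \eqref{eq:sums} with $L=1$, the first term of the gap has expectation at most $\sqrt{32}$, which suffices.

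Now let $B\ge2$, so that $p=2$. Put $\mathcal I=\{k_0,\dots,k_0+B-1\}$ and
\[
\ell_i=\sum_{k\in\mathcal I}\big(\|v_i^k\|+\|x_i^{k+1}-y_i^k\|\big).
\]
Each $k$ lies in $\mathcal I$ with probability at most $B/S\le1/K$. The Cauchy--Schwarz inequality, \eqref{eq:sums} and $B^2\le4L$ give
\begin{equation}\label{eq:length}
\frac1N\E\sum_i\ell_i^2\le\frac{2B}{NK}\cdot\frac{9NKB}{L}\le72.
\end{equation}
The points $x_i^k,y_i^k$ with $k\in\mathcal I$ lie within $\ell_i$ of their mean $\hat x_i$. When we expand $\nabla f_i$ around $\hat x_i$ and average over these points, the linear terms cancel and the remainder is at most $\ell_i^2/2$. Also $\|D(\mb{v}^k)_i\|\le\ell_i^2$ for $k\in\mathcal I$. The penalty terms sum to zero over the nodes, so
\begin{equation}\label{eq:jensen}
\Big\|\frac1N\sum_i\nabla f_i(\hat x_i)\Big\|\le\Big\|\frac1B\sum_{k\in\mathcal I}\bar z^k\Big\|+\frac3{2N}\sum_i\ell_i^2.
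\end{equation}
Averaging the momentum update over the nodes and summing over $\mathcal I$ yields
\[
\frac{g(0)}{10}\sum_{k\in\mathcal I}\bar z^k=\bar v^{k_0}-\bar v^{k_0+B}-\frac1{B-1}\sum_{k\in\mathcal I}\bar v^{k+1}.
\]
For each fixed $t\ge0$, \eqref{eq:sums} gives $\E\|\bar v^{k_0+t}\|^2\le KB/(5LS)\le1/(5L)$. Hence
\[
\E\Big\|\frac1B\sum_{k\in\mathcal I}\bar z^k\Big\|\le\frac{40L}{B}\cdot\frac4{\sqrt{5L}}\le72.
\]
With \eqref{eq:length} and \eqref{eq:jensen}, we conclude that $\E\gap(\hat{\mb{x}})\le72+108+3\le200$.\qed

\subsection{Proof of Lemma~\ref{lem:boundary}}\label{app:boundary}

Suppose that no index is admissible, and set $\eta_j=1+E_j/|\mathcal C|$. The sets $\mathcal D_j$ are nested, so $\eta_1\ge\dots\ge\eta_{7n}\ge1$.

We first bound $\eta_j$ from above. For $i\in\Lambda_j$ we have $s_i^j=0$, and so $\nabla_i\mathcal M(\mb{s}^j)=\nabla_i\Phi(\mb{x})+\rho\sum_{l\ne i}P_{il}s_l^j$. Moreover, $\sum_{i\ne l}|P_{il}|=P_{ll}\le1$, and $n^2a\le a^{p+1}+n^4$ for all $a\ge0$. Thus
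\[
\Gamma_j-\sum_{i\in\Lambda_j}\|\nabla_i\Phi(\mb{x})\|\le n^2\sum_{l\in\mathcal C}\|s_l^j\|\le W(\mb{s}^j)+n^4|\mathcal C|.
\]
Since \eqref{eq:adm} fails, for every $j$ we have
\begin{equation}\label{eq:bad}
\eta_j<n^4\qquad\text{and}\qquad\Gamma_j>5\eta_j|\mathcal C|.
\end{equation}

Call $j\in\{2,\dots,7n\}$ \emph{thin} if $|\Lambda_j|\le|\mathcal C|/n$. The layers are disjoint subsets of $\mathcal C$, so at least $6n$ indices are thin. Fix a thin $j$ and $t\in(0,1]$. For $i\in\Lambda_j$, let $e_i$ have length $t$ and direction $-\nabla_i\mathcal M(\mb{s}^j)$, with any direction if this gradient is zero. Put $e_i=0$ elsewhere. The Taylor remainder bound and smoothness give
\[
\hat f_i(e_i)+2\|e_i\|^{p+1}\le\langle\nabla f_i(x_i),e_i\rangle+(L/2+3)t^2,\qquad i\in\Lambda_j.
\]
The vector $\mb{s}^j+\mb{e}$ is supported on $\mathcal D_{j-1}$. Since $H\preceq I$ and $L/2+3+\rho/2\le4n^2$, it follows that
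\[
E_{j-1}\ge-\mathcal M(\mb{s}^j+\mb{e})\ge E_j+t\Gamma_j-4n^2t^2|\Lambda_j|.
\]
By \eqref{eq:bad}, $\eta_{j-1}\ge\eta_j+5t\eta_j-4nt^2$. Choosing $t=\min\{1,\eta_j/n\}$, we obtain
\[
\eta_{j-1}\ge\eta_j\big(1+\min\{1,\eta_j/n\}\big)\qquad\text{for every thin }j.
\]

Let $j$ decrease from $7n$. Once $\eta_j\ge2^a$, at most $\lceil n/2^a\rceil$ further thin indices bring it to $2^{a+1}$. The number of thin indices needed to reach $n^4$ is therefore at most
\[
\sum_{0\le a<\lceil4\log_2n\rceil}\lceil n/2^a\rceil\le2n+\lceil4\log_2n\rceil\le6n.
\]
Hence $\eta_1\ge n^4$, which contradicts \eqref{eq:bad}.\qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\emph{The partition.} Call node $i$ \emph{deep} if its cluster contains the ball of radius $7n$ around $i$. We show that this has probability at least $1/2$, as in \cite{mpx}. Consider first the untruncated scores $\xi_a-\dist(a,i)$. An exponential variable $\xi$ of mean $56n$ satisfies $\Pr(\xi>t+14n)\ge e^{-1/4}\Pr(\xi>t)$ for every real $t$. Conditioning on all scores except that of $a$, and summing over $a$, shows that the best score leads by more than $14n$ with probability at least $e^{-1/4}>3/4$. In that event the same center wins throughout the ball. Truncation changes some shift with probability at most $1/4$, which proves the claim.

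A node is within distance $56n\ln(4N)$ of its center, because its own score is nonnegative. Thus forming the clusters, collecting the data and returning the steps take $\mathcal{O}(n\log N)$ rounds. There are at most $K$ iterations, and $nK=\mathcal{O}(Q\sqrt K)$.

With the single cluster $\mathcal V$, every node is deep, and the rounds per iteration are proportional to the diameter. The diameter is $\mathcal{O}(\sqrt\kappa\log N)$ \cite{chung}. Indeed, a Chebyshev polynomial of $P$ of this degree is within $1/(2N)$ of $\frac1N\mb{1}\mb{1}^{\mathsf T}$ in norm, and so has no zero entry.

\emph{The potential.} Let $\alpha=1/(2p+4)$ and
\[
\Psi(\mb{x})=\Phi(\mb{x})+\alpha\sum_i\|\nabla_i\Phi(\mb{x})\|\ge0.
\]
By \eqref{eq:init} and $\sqrt Q\le K$, we have $\Psi(0)\le NK+\alpha N\sqrt{2Q}\le2NK$.

The step $\mb{s}^j$ of a cluster $\mathcal C$ changes $\nabla_i\Phi$ only for $i\in\mathcal D_j\cup\Lambda_j\subseteq\mathcal C$. No edge joins the supports of the steps of two different clusters. Hence the changes in $\Psi$ caused by the clusters add up.

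Write $W=W(\mb{s}^j)$. On $\mathcal D_j$ the gradient of $\mathcal M$ vanishes at $\mb{s}^j$. By \eqref{eq:model2} and $a^p\le1+a^{p+1}$, the new values of $\|\nabla_i\Phi\|$ on $\mathcal D_j$ sum to at most $(2p+3)(|\mathcal C|+W)$. On $\Lambda_j$ they sum to $\Gamma_j$. By \eqref{eq:model1} and \eqref{eq:adm}, the change in $\Psi$ caused by $\mathcal C$ is at most
\begin{align*}
&-E_j-W+\alpha\Big[(2p+3)(|\mathcal C|+W)+W+5(E_j+|\mathcal C|)-\sum_{i\in\mathcal D_j}\|\nabla_i\Phi(\mb{x})\|\Big]\\
&\qquad\le\alpha(2p+8)|\mathcal C|-\alpha\sum_{i\in\mathcal D_{7n}}\|\nabla_i\Phi(\mb{x})\|,
\end{align*}
where we used $5\alpha\le1$ and $(2p+4)\alpha=1$. The set $\mathcal D_{7n}$ consists of the deep nodes of $\mathcal C$, and the new partition is independent of $\mb{x}^k$. With the recursion continued for all $k$, we get
\[
\E\Psi(\mb{x}^{k+1})\le\E\Psi(\mb{x}^k)+\alpha(2p+8)N-\frac\alpha2\E\sum_i\|\nabla_i\Phi(\mb{x}^k)\|.
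\]
Summing over $0\le k<\lceil K\rceil$ gives
\[
\frac1N\E\sum_i\|\nabla_i\Phi(\hat{\mb{x}})\|\le\frac4\alpha+2(2p+8)=12p+32.
\]
Since $\alpha(2p+8)\le2$ and $k_0\le K$, the same recursion gives $\E\Phi(\hat{\mb{x}})\le4NK$. By \eqref{eq:gapPhi}, $\E\gap(\hat{\mb{x}})\le12p+32+\sqrt8$.\qed

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

(i) Each coordinate occurs in exactly one link of $F_j$. Hence $\|\nabla F_j\|\le\sqrt T$, and $F_j(0)=0$ gives $|F_j(z)|\le\sqrt T\|z\|$. It follows that $h_j(0)=0$ and $h_j\ge-3R\sqrt T=-300T$.

The derivatives of $\phi$ of each order $k\ge2$ are bounded, and the links of $F_j$ use disjoint coordinates. So $\|\nabla^kF_j\|$ is bounded independently of $T$. On the ball of radius $3R$ we have $|F_j|=\mathcal{O}(R^2)$ and $\|\nabla F_j\|=\mathcal{O}(R)$. For $l\ge1$, the $l$-th derivatives of $\omega(\|x\|/R)$ and $\beta(\|x\|/R)$ are $\mathcal{O}(R^{-l})$ in every dimension, as both functions are constant for $\|x\|\le R$. The Leibniz rule now gives the bound $A_k$.

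(ii) Write
\[
e=\nabla h_1(x)+\nabla h_0(y)=v+\lambda x+\mu y,
\]
where $v$ collects the gradients of the first terms in \eqref{eq:h}, and $\lambda x$, $\mu y$ are the gradients of the second terms. Then $\lambda,\mu\ge0$, and $\lambda+\mu>0$ only if $\max\{\|x\|,\|y\|\}>R$. By the bounds in (i), $\|v\|\le2(1+2\cdot3)\sqrt T=14\sqrt T$.

If $\|x\|\ge2R$, then $\lambda\|x\|=R$ and $\langle x,y\rangle\ge0$, so $\|e\|\ge R-14\sqrt T>1/2$. The case $\|y\|\ge2R$ is the same.

Suppose that both norms are below $2R$. Then $v=\sum_t\gamma_tu_t$, where $\gamma_t$ is the $b$-derivative of link $t$ plus the $a$-derivative of link $t+1$. Odd links are evaluated at $x$, and even links at $y$. Let $a_t\in\{\langle u_t,x\rangle,\langle u_t,y\rangle\}$ be the first argument of link $t+1$. By hypothesis $a_T\le10$, so there is a least $t^*\ge1$ with $a_{t^*}\le10$. The first argument of link $t^*$ is at least $10$, and \eqref{eq:link} gives $\gamma_{t^*}\le-3/4$. Both $\langle u_{t^*},x\rangle$ and $\langle u_{t^*},y\rangle$ are at most $10+\sqrt T\le11\sqrt T$. Therefore
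\begin{equation}\label{eq:e1}
\|e\|\ge-\langle e,u_{t^*}\rangle\ge\tfrac34-11\sqrt T(\lambda+\mu).
\end{equation}
If $\lambda+\mu=0$, we are done.

Otherwise, let $\tilde x$ be obtained from $x$ by replacing its coordinate along each $u_t$ by $a_t$. Both $\tilde x-x$ and $\tilde x-y$ are orthogonal projections of $\pm(x-y)$, so their norms are at most $\sqrt T$. Let $a_t'$ be the point of $[0,11]$ nearest to $a_t$, and put $w=\tilde x-\sum_ta_t'u_t$. Then
\[
\|w-x\|\le12\sqrt T,\qquad\|w-y\|\le12\sqrt T,\qquad\|w\|\ge88\sqrt T.
\]
Consequently $\langle x,w\rangle$ and $\langle y,w\rangle$ are at least $76\sqrt T\|w\|$. By \eqref{eq:link}, $\gamma_t\le0$ when $a_t<0$, and $\gamma_t\ge0$ when $a_t>11$. Hence $\langle v,w\rangle=\sum_t\gamma_t(a_t-a_t')\ge0$, and
\[
\|e\|\ge\langle e,w\rangle/\|w\|\ge76\sqrt T(\lambda+\mu).
\]
Substituting in \eqref{eq:e1} gives $\|e\|\ge\frac34\cdot\frac{76}{87}>\frac12$.\qed

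\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let
\[
s=\max\{10,\,320A_2,\,(40A_{p+1})^{1/p}\},\qquad T=\lfloor K/(12000s)\rfloor.
\]
For $C_p$ large, $T\ge2$. In this proof and the next, $n$ and $m$ are integers with $1\le n\le L\sqrt T$ and $1\le m\le T$, to be chosen at the end.

\emph{The network.} Take layers $\mathcal V_0,\dots,\mathcal V_{n+1}$. The two end layers have $nm$ nodes each, and the others have $m$ nodes each. Make each end layer a clique with edge weights $1/(8nm)$. Join every node of $\mathcal V_l$ to every node of $\mathcal V_{l+1}$ with weight $m/(8|\mathcal V_l||\mathcal V_{l+1}|)$. All weighted degrees are at most $1/4$, so $P\preceq I$.

Let $\bar x_l$ be the mean of $\mb{x}$ on $\mathcal V_l$, and let $Z_l=\sum_{i\in\mathcal V_l}\|x_i-\bar x_l\|^2$. The cliques contribute $Z_0+Z_{n+1}$ to $8\|\mb{x}\|_H^2$. The edges between $\mathcal V_l$ and $\mathcal V_{l+1}$ contribute $m(\|\bar x_l-\bar x_{l+1}\|^2+Z_l/|\mathcal V_l|+Z_{l+1}/|\mathcal V_{l+1}|)$. By the Cauchy--Schwarz inequality,
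\begin{equation}\label{eq:poincare}
8\|\mb{x}\|_H^2\ge\sum_{l=0}^{n+1}Z_l+\frac m{n+1}\max_l\|\bar x_l-\bar x_0\|^2.
\end{equation}
There are $3nm$ nodes, so $\sum_i\|x_i-\bar x_0\|^2\le24n(n+1)\|\mb{x}\|_H^2$. The condition number is thus at most $48n^2$. Below we use only $N\le6nm$, which leaves room for the next proof.

\emph{The costs.} Draw $U$ uniformly among the $d\times T$ matrices with orthonormal columns. Set $f_i(x)=40s\,h_1(x/s)$ on $\mathcal V_0$, $f_i(x)=40s\,h_0(x/s)$ on $\mathcal V_{n+1}$, and $f_i=0$ elsewhere. Lemma~\ref{lem:chain}(i) gives
\[
\|\nabla^2f_i\|\le\tfrac18,\qquad\|\nabla^{p+1}f_i\|\le1,\qquad f_i(0)-\inf f_i\le K.
\]
So both assumptions hold.

\emph{The last direction stays hidden.} Consider an algorithm with fewer than $(T-1)(n+1)$ rounds, and fix its seed. Time $k$ means the period after $k$ rounds. Define a \emph{truncated run} in which, at time $k$, the oracles omit from \eqref{eq:h} every link $t$ with $(t-1)(n+1)>k$. If necessary, extend the algorithm arbitrarily to such answers, within its query budget. Let $\mathcal W_t$ be the end layer holding link $t$, and let
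\[
\mathcal S(i,k)=\{t\in\{1,\dots,T\}:(t-1)(n+1)+\dist(i,\mathcal W_t)\le k\}.
\]
The end layers are at distance $n+1$. Hence, at a node $i$ of an end layer, a retained link involves only directions with indices in $\mathcal S(i,k)$, and an omitted link involves only directions with indices outside it. Also $\mathcal S(j,k-1)\subseteq\mathcal S(i,k)$ when $j$ is $i$ or a neighbor of $i$. By induction, everything that node $i$ computes at time $k$ of the truncated run is a function of $(u_t)_{t\in\mathcal S(i,k)}$. No set $\mathcal S(i,k)$ contains $T$, so the whole output is a function of $u_1,\dots,u_{T-1}$.

Conditionally on the columns indexed by $\mathcal S(i,k)$, any other column $u_t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. For a vector $x$ determined by those columns with $\|x\|\le3R$, the spherical cap bound gives
\[
\Pr(|\langle u_t,x\rangle|\ge1)\le2e^{-(d-T)/(18R^2)}.
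\]
Apply this to each query point divided by $s$, and each $t\notin\mathcal S(i,k)$. Apply it also with $t=T$ to the output means $\bar x_0/s$ and $\bar x_{n+1}/s$. There are at most $(Nq+2)T$ events. Since $d\ge C_pK\log(qQ)$, with probability at least $9/10$ all these inner products have absolute value below $1$ whenever the vector has norm at most $3R$. Call this event $\mathcal A$.

On $\mathcal A$, the omitted terms vanish in a neighborhood of every query, because $\phi=0$ on $[-1,1]^2$ and $\omega=0$ on $[3,\infty)$. By induction over the queries, the true and truncated runs then coincide.

\emph{The output fails.} Suppose that $\mathcal A$ occurs and that the output $\mb{x}$ satisfies $L\|\mb{x}\|_H\le\sqrt N$, as success requires. By \eqref{eq:poincare} and $N\le6nm$,
\[
\frac{Z_0+Z_{n+1}}{nm}\le\frac{48}{L^2}\le49,\qquad\|\bar x_0-\bar x_{n+1}\|\le\frac{10n}L\le s\sqrt T.
\]
Thus Lemma~\ref{lem:chain}(ii) applies to $\bar x_0/s$ and $\bar x_{n+1}/s$. Each $\nabla f_i$ is $\frac18$-Lipschitz, so
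\begin{equation}\label{eq:fail}
\frac1N\Big\|\sum_{i\in\mathcal V_0\cup\mathcal V_{n+1}}\nabla f_i(x_i)\Big\|\ge\frac{nm}N\Big(40\cdot\frac12-2\cdot\frac78\Big)\ge3.
\end{equation}
The other gradients vanish, so the run fails on $\mathcal A$. Averaging over the seed, we find a fixed $U$ for which the success probability is at most $1/10$.

Finally, take $m=1$ and $n=\lfloor\min\{\sqrt{\kappa/48},L\sqrt T\}\rfloor$. The condition number is at most $\kappa$, and $N=3n\le3Q$. Since $L=Q/K$, we have $(T-1)(n+1)\ge c_p\min\{\sqrt\kappa K,Q\sqrt K\}$.\qed

\subsection{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

Use the preceding construction with $m=T$ and $n=\lfloor L\sqrt T\rfloor$. To one node of $\mathcal V_0$, attach a path of $3nm$ new nodes with edge weights $1/8$. Then $N=6nm\le6Q^2$. All weighted degrees are at most $1/2$, so $P\preceq I$, and \eqref{eq:poincare} remains valid.

Let $\mathcal F$ consist of the last $nm$ nodes of the path. Give them the cost $\frac L2\|x\|^2$, and give the other new nodes the cost zero. Both assumptions hold, and
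\[
\nabla^2f\succeq\tfrac16\big(L-\tfrac14\big)I\succeq\tfrac L8I.
\]
Define a companion instance by setting the costs on $\mathcal V_0\cup\mathcal V_{n+1}$ to zero. It has the same properties.

Consider an algorithm with fewer than $(T-1)(n+1)$ rounds, a number that is at least $c_pQ\sqrt K$. The distance from $\mathcal F$ to the layers exceeds $2nT\ge(T-1)(n+1)$. So, for each seed, the nodes of $\mathcal F$ give the same outputs on both instances. If the run succeeds on the companion, then $\frac1N\|\sum_{i\in\mathcal F}\nabla f_i(x_i)\|\le1$.

The new costs do not depend on $U$, so the analysis of $\mathcal A$ and \eqref{eq:fail} is unchanged. Suppose that $\mathcal A$ occurs and the run succeeds on the companion. On the original instance, either the constraint term of the gap exceeds $1$, or the gradient term is at least $3-1=2$. The two success probabilities, averaged over $U$, therefore sum to at most $11/10$. One of them is less than $2/3$.\qed

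\end{document}
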